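\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\osc}{\mathrm{osc}}
\def\S{\mathcal{S}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\F{\mathcal{F}}

\title{Max-Plus Matching Pursuit at a Cost\\ Independent of the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a partition of its states, a deterministic Markov decision process (MDP) can be compiled into a small max-plus model at a cost that does not depend on the discount factor $\gamma$. We ask whether this remains possible when a good partition has to be found within a hierarchy of cells, such as the dyadic intervals. We show that greedy splitting with the $\rho$-step Bellman operator is optimal up to a constant exactly when $\gamma^\rho<1/2$, so that it must look ahead over a fixed fraction of the horizon. No other selection rule removes the dependence on the horizon from reduced value iteration, except at exponential cost. We then give an algorithm that removes it, by optimizing over short loops on two nested partitions. If the optimal value function varies by at most $\eta$ on each cell of an unknown partition into $n$ cells, the algorithm returns the value of any given state within $\eta/(1-\gamma)$. It uses the one-step operator, $3n$ rounds and $O(n^2)$ atoms, whatever the discount factor and the numbers of states and actions. Both the error and the number of atoms are optimal up to constants.
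\end{abstract}

\section{Introduction}

Value iteration needs a number of passes over an MDP that is proportional to the horizon $\tau=(1-\gamma)^{-1}$. Building on the max-plus finite element method~\cite{akian}, Bach~\cite{bach} moves this cost to a reduced model. A deterministic MDP is compiled once on a dictionary, and only the reduced model is iterated. If the dictionary approximates the optimal value function $V_\ast$ within $\eta$, the resulting error is of order $\tau\eta$.

A good dictionary depends on the unknown $V_\ast$, and~\cite{bach} proposes to build one by matching pursuit. No guarantee is given. The experiments there also show that good atoms are selected only when the Bellman operator $T$ is replaced by a large enough power $T^\rho$. If $\rho$ had to be of order $\tau$, a single application of $T^\rho$ would cost about as much as value iteration. This leads to our question: \emph{can one match the guarantee of the best dictionary with $n$ atoms, at a cost that is polynomial in $n$ and independent of the horizon?}

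We answer it for piecewise constant dictionaries, in the setting of Section~\ref{sec:mdp}:
\begin{itemize}
\item Section~\ref{sec:greedy} gives the exact worst-case ratio of the greedy rule. It is $(1-2\gamma^\rho)^{-1}$ if $\gamma^\rho<1/2$, and infinite otherwise. We also show that the answer to our question is negative for every method that returns the fixed point of a reduced MDP.
\item Section~\ref{sec:loop} contains the main result: the answer is nevertheless positive, already with $\rho=1$. The value of any state can be computed from $O(n^2)$ atoms, with the error bound of the best partition into $n$ cells.
\item Section~\ref{sec:lower} shows that neither the quadratic number of atoms nor the factor $\tau$ in the error can be improved.
\end{itemize}

\section{Reduced MDPs on Hierarchical Partitions}
\label{sec:mdp}

A deterministic MDP consists of a finite set $\S$, a discount factor $\gamma\in(0,1)$ and rewards $\bar r:\S\times\S\to\rb\cup\{-\infty\}$. Pairs with a finite reward are called edges, and every state has at least one outgoing edge. The optimal value function $V_\ast$ is the fixed point of
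\[ \textstyle TV(s)=\max_{s'\in\S}\ \bar r(s,s')+\gamma V(s'). \]
The operator $T$ is monotone and satisfies $T(V+c)=TV+\gamma c$ for constants $c$. Hence, for every $V:\S\to\rb$,
\begin{equation}
\label{eq:res}
\textstyle (1-\gamma^\rho)\max_\S\,(V-V_\ast)\leqslant\max_\S\,(V-T^\rho V).
\end{equation}

\paragraph{Hierarchies.}
We fix a binary tree of subsets of $\S$, called \emph{cells}. The root is $\S$, the leaves are singletons, and every other cell is the disjoint union of its two children. To \emph{split} a cell is to replace it by its children; splitting a singleton does nothing. A \emph{partition} always means a partition obtained from $\{\S\}$ by splits. Examples are dyadic intervals, and dyadic boxes in any dimension with a fixed order of the axes. All our negative results use the dyadic intervals of $\{1,\dots,N\}$, with $N$ a power of two.

Let $\osc(A)=\max_AV_\ast-\min_AV_\ast$. Our benchmark is
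\[ \eta_n=\min_{|\P|\leqslant n}\ \max_{A\in\P}\ \osc(A). \]
This is twice the best $\ell_\infty$-error achievable by a piecewise constant function on at most $n$ cells. For a given $n$, we call a cell \emph{bad} if $\osc(A)>\eta_n$. A cell that is not split in the construction of an optimal partition lies inside one of its cells. Therefore
\begin{equation}
\label{eq:bad}
\mbox{the whole hierarchy contains at most $n-1$ bad cells.}
\end{equation}
Nothing is assumed about how rewards or edges relate to the hierarchy.

\paragraph{Reduced value iteration.}
The atom $w_A$ equals $0$ on $A$ and $-\infty$ elsewhere. With $\langle z|V\rangle=\max_s z(s)+V(s)$, compilation means computing the numbers
\[ \textstyle R(A,B)=\langle w_A|Tw_B\rangle=\max_{s\in A,\,s'\in B}\ \bar r(s,s'). \]
For a partition $\P$, let $\Pi_\P V(s)$ be the maximum of $V$ on the cell of $\P$ that contains $s$. The reduced iteration of~\cite[Section~4.1]{bach} converges to the unique fixed point $U_\P$ of $\Pi_\P T^\rho$. For $\rho=1$, this is the value function of the MDP on $\P$ with rewards $R$. By monotonicity, $U_\P\geqslant V_\ast$, and $U_\P$ can only decrease when $\P$ is refined. By contraction,
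\begin{equation}
\label{eq:fixed}
\textstyle \|U_\P-V_\ast\|_\infty\leqslant(1-\gamma^\rho)^{-1}\max_{A\in\P}\osc(A).
\end{equation}
With $\rho=1$, knowing the best partition into $n$ cells thus guarantees the error $\tau\eta_n$. This is the bound we want to match.

\paragraph{Access to the MDP.}
Algorithms are deterministic, and know $\gamma$ and the hierarchy. A \emph{compiled query} returns one number $R(A,B)$. A \emph{full query} returns the whole function $T^\rho w_B$. Since $T^\rho$ commutes with maxima, full queries on the cells of $\P$ determine $T^\rho V$ for every $V$ that is constant on these cells. They thus give $U_\P$ and its residual. The \emph{number of atoms} of an algorithm is the number of distinct cells that occur in its queries.

\section{Limits of Greedy Selection}
\label{sec:greedy}

\subsection{A threshold for the greedy rule}

The rule proposed for partitions in~\cite[Section~5]{bach} starts from $\P_1=\{\S\}$. At step $k$, it computes $U_k=U_{\P_k}$ and splits a cell that contains a maximizer of the residual $U_k-T^\rho U_k\geqslant0$. If the residual vanishes, then $U_k=V_\ast$ and the partition is left unchanged. The following result is proved in App.~\ref{app:greedy}.

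\begin{proposition}
\label{prop:greedy}
(a) If $\gamma^\rho<1/2$, then $\|U_n-V_\ast\|_\infty\leqslant\eta_n/(1-2\gamma^\rho)$ for all $n$.\\
(b) Let $\gamma$ and $\rho$ be arbitrary, let $N\geqslant8$ be a power of two, and let $\theta\geqslant0$ satisfy $\theta>1-2\gamma^\rho$. There is an MDP on $N$ states such that $\eta_4\leqslant\theta$ and $\|U_k-V_\ast\|_\infty\geqslant1$ for all $k\leqslant N/4$.
\end{proposition}

Letting $\theta$ decrease to $1-2\gamma^\rho$ shows that the constant in (a) is sharp, and that no constant works when $\gamma^\rho=1/2$. When $\gamma^\rho>1/2$, we may take $\theta=0$. Four cells then represent $V_\ast$ exactly, and the rule needs more than $N/4$.

The critical lookahead $\log2/\log(1/\gamma)$ lies between $(\tau-1)\log2$ and $\tau\log2$. Below it, the error made in one cell can create a larger residual in the cells that lead to it, and the rule keeps refining those. This is consistent with the need for a large $\rho$ observed in~\cite{bach}, although the experiments there use an $\ell_1$ criterion.

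\subsection{Arbitrary selection rules}

A better rule does not remove the dependence on the horizon (see App.~\ref{app:any}).

\begin{proposition}
\label{prop:any}
Let $N=2^{n-1}$ and $2\rho(q+1)\leqslant N$. Consider an algorithm that makes at most $q$ full queries and returns a partition $\P$ made of queried cells. There is an MDP on $N$ states with
\[ \tau\eta_n\leqslant N\qquad\mbox{and}\qquad U_\P(1)-V_\ast(1)\geqslant\tau/N-1. \]
\end{proposition}

Take $C\geqslant 1$ and $N^2\leqslant\tau/(3C)$. We see that a guarantee $U_\P(s)-V_\ast(s)\leqslant C\tau\eta_n$, even at one given state $s$, forces
\[ \rho q=\Omega\big(\min\{2^n,\sqrt{\tau/C}\}\big). \]
Uniform refinement to depth $n-1$ splits all bad cells and uses fewer than $2^n$ atoms. For a fixed $\rho$ and a long horizon, no adaptive rule does better in the worst case, up to a constant factor.

\section{Selection by Loop Pursuit}
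\label{sec:loop}

In the example behind Prop.~\ref{prop:any}, the reduced MDP has a spurious cycle that passes through all its cells, and nothing indicates which cell is responsible. We will therefore allow only short walks in the reduced MDP. The true optimal trajectory may itself follow a very long cycle, so we let a walk close up by a jump inside a cell of a second, coarser partition.

\subsection{Algorithm}

The input is a cell $C$, and the goal is to estimate $V_\ast(C)=\max_CV_\ast$. The choice $C=\{s\}$ gives the value of a state.

Let $\P$ be a partition that refines a partition $\Q$. A \emph{looped walk of length $j$} is a sequence $A_0=C$ and $A_1,\dots,A_j\in\P$, together with an index $1\leqslant i<j$ such that $A_i$ and $A_j$ lie in the same cell $B\in\Q$. We call $B$ the \emph{closing cell}. The \emph{value} of the looped walk is obtained by repeating its last $j-i$ steps forever:
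\begin{equation}
\label{eq:value}
\sum_{t=0}^{i-1}\gamma^tR(A_t,A_{t+1})+\frac1{1-\gamma^{j-i}}\sum_{t=i}^{j-1}\gamma^tR(A_t,A_{t+1}).
\end{equation}
\emph{Loop pursuit} starts from $\P_1=\Q_1=\{\S\}$. Round $k=1,2,\dots$ has three steps.
\begin{enumerate}
\item Among the looped walks of length at most $2k$ for $(\P_k,\Q_k)$, find one with the largest value $v_k$.
\item Form $\P_{k+1}$ by splitting once each of the distinct cells among $A_1,\dots,A_j$.
\item Form $\Q_{k+1}$ by splitting the closing cell $B$.
\end{enumerate}
The partition $\P_{k+1}$ refines $\Q_{k+1}$: either $B$ was already split in $\P_k$, or $B=A_i$ is split in step~2. After $3n-2$ rounds, the estimate is
\[ \textstyle \hat v_n(C)=\min_{n\leqslant k\leqslant3n-2}\ v_k. \]
The rounds involve no parameter, so a single run serves all values of $n$.

\subsection{Approximation guarantee}

Our main result is proved in App.~\ref{app:main}.

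\begin{proposition}
\label{prop:main}
For every deterministic MDP, every hierarchy, every cell $C$ and every $n\geqslant1$,
\[ |\hat v_n(C)-V_\ast(C)|\leqslant\tau\eta_n. \]
Computing $\hat v_n(C)$ requires compiled queries on at most $18n^2$ atoms and $O(n^7)$ further arithmetic operations.
\end{proposition}

The error is that of Eq.~(\ref{eq:fixed}) for the best partition, with the same constant. Each round can be compiled in one pass over the edges. Thus fewer than $3n$ passes are needed, however close $\gamma$ is to one.

Both partitions play a role. A trajectory is sure to revisit a cell only after as many steps as there are cells. With a single partition, splitting along such a walk could double the number of cells in every round. The coarse partition gains at most one cell per round, and this keeps the walks short.

\subsection{The whole value function}

For a partition $\F$, let $\hat V_\F$ equal $\hat v_n(A)$ on each $A\in\F$. An error in one cell of $\F$ now has no effect on the others, and the greedy rule can be used again. Starting from $\F_1=\{\S\}$, compute $\delta_k=\max_\S(\hat V_{\F_k}-T^\rho\hat V_{\F_k})$ by full queries, and split a cell that contains a maximizer. Let $\hat V$ be the function $\hat V_{\F_k}$, $k\leqslant n$, with the smallest $\delta_k$. This takes at most $2n-1$ runs of loop pursuit (see App.~\ref{app:whole} for the proof below).

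\begin{proposition}
\label{prop:whole}
(a) For every $\F$, we have $|\hat V_\F-V_\ast|\leqslant(\tau+1)\eta_n$ outside at most $n-1$ cells of $\F$.\\
(b) For all $\gamma$ and $\rho$, the function $\hat V$ has at most $n$ atoms, and
\[ -\tau\eta_n\leqslant\hat V-V_\ast\leqslant\frac{2\tau\eta_n}{1-\gamma^\rho}\quad\mbox{on }\S. \]
\end{proposition}

In particular, if $V_\ast$ is piecewise constant on $n$ cells, it is recovered exactly with $\rho=1$ and a number of queries polynomial in $n$ alone. When $\eta_n>0$ and $\rho=1$, the uniform bound in (b) loses a factor $2\tau$ compared with Prop.~\ref{prop:main}.

\subsection{Extensions}
\label{sec:ext}

The two variants below are analyzed in App.~\ref{app:ext}.

\paragraph{Trading atoms for lookahead.}
If powers of $T$ can be compiled, the fine partition is not needed. Set
\begin{equation}
\label{eq:look}
v_k=\max_{B\in\Q_k}\ \max_{i,\ell\geqslant1,\ i+\ell\leqslant2k}\ \langle w_C|T^iw_B\rangle+\frac{\gamma^i}{1-\gamma^\ell}\langle w_B|T^\ell w_B\rangle,
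\end{equation}
and split a maximizing $B$. Then $\min_{n\leqslant k<2n}v_k$ is within $\tau\eta_n$ of $V_\ast(C)$. The partitions have fewer than $2n$ cells, and the lookahead is less than $4n$.

\paragraph{Free choice of the split direction.}
On $\S=\{1,\dots,N\}^d$, the dictionary of~\cite{bach} allows a dyadic box to be halved along any axis. The error bound of Prop.~\ref{prop:main} also holds with $\eta_n$ defined over these partitions. We take product grids for $\P_k$ and $\Q_k$, and allow walks of length $(2k)^d$. The grids have at most $(6n)^{d+1}$ intervals per axis, so the cost is polynomial in $n$ for fixed $d$, and independent of $N$ and $\gamma$.

\paragraph{Related work.}
Max-plus methods have convergence guarantees for fixed dictionaries~\cite{akian,bach,liu}, and greedy selection has guarantees when the target function is known~\cite{tsiamis}. Within an MDP, selection has been studied empirically~\cite{bach,berthier}. Adaptive aggregation has a long history~\cite{bertsekas,munos,chen,guan}; for instance, \cite{chen} obtains error bounds by interleaving aggregated updates with value iteration on all states. Guarantees for planning with a linearly realizable $V_\ast$~\cite{weisz} and for feature selection in sparse linear MDPs~\cite{golowich} use other forms of access and have costs that grow with the horizon. Exact algorithms for deterministic MDPs can be independent of $\gamma$~\cite{madani}, but that algorithm makes of the order of $|\S|$ passes over the edges. We know of no earlier method that competes with the best partition into $n$ cells at a cost polynomial in $n$ alone.

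Several ingredients are borrowed. Splitting the cells along an optimistic path is coarse-to-fine dynamic programming~\cite{raphael}, which is the closest earlier algorithm and is designed for finite horizons. It is also the principle of counterexample-guided refinement~\cite{clarke}. Paths that end in a loop are standard for deterministic MDPs~\cite{madani} and in bounded model checking~\cite{biere}. Comparison with the best tree approximation comes from adaptive finite elements~\cite{binev}. The proof of Prop.~\ref{prop:any} is in the spirit of query lower bounds for inductive invariants~\cite{feldman}. The new ingredient is the closing of loops in a separate, slowly growing partition.

\section{Optimality}
\label{sec:lower}

The two bounds of Prop.~\ref{prop:main} are tight up to constants (see App.~\ref{app:lower}).

\begin{proposition}
\label{prop:lower}
Let $\gamma\in(0,1)$.\\
(a) Let $n\geqslant8$ be a power of two. An algorithm that computes $V_\ast(1)$ from compiled queries whenever $\eta_n=0$ uses at least $n(n-4)/4$ atoms on some such MDP.\\
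(b) Let $n\geqslant4$ and $\eta=2/(1+\gamma)$. An algorithm that makes fewer than $2^{n-3}$ full queries with $\rho=1$ has an error of at least $\gamma^2\tau\eta/2$ on $V_\ast(1)$, for some MDP with $\eta_n\leqslant\eta$.
\end{proposition}

Part (a) applies to any guarantee proportional to $\eta_n$, whatever the factor. By part (b), when $\gamma$ is close to one, exponentially many atoms are needed to improve our error by much more than a factor of two.

\section{Conclusion}

Greedy max-plus selection is reliable exactly when its lookahead exceeds about $\tau\log2$, and no selection rule makes reduced value iteration efficient for all horizons. Loop pursuit attains the error bound of the best partition into $n$ cells with $\Theta(n^2)$ atoms, for every horizon.

We leave three questions open. The first is whether the extra factor $\tau$ in Prop.~\ref{prop:whole}(b) can be removed for $\rho=1$. The second is whether full queries allow fewer than $n^2$ atoms, since Prop.~\ref{prop:lower}(a) concerns compiled queries. The third is what should replace looped walks for distance-function dictionaries and for stochastic MDPs.

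\appendix

\section{Proofs for reduced value iteration}

\subsection{Proof of Prop.~\ref{prop:greedy}}
\label{app:greedy}

Write $g=\gamma^\rho$ and $e_k=\|U_k-V_\ast\|_\infty$. The sequence $(e_k)$ is nonincreasing.

(a) We may assume $e_n>0$. Let $k\leqslant n$, and let $s$ be the selected state and $A$ its cell. Choose $s'\in A$ with $U_k(s)=T^\rho U_k(s')$. We have $V_\ast\leqslant T^\rho U_k\leqslant V_\ast+ge_k$. With Eq.~(\ref{eq:res}), this gives
\[ (1-g)e_k\leqslant T^\rho U_k(s')-T^\rho U_k(s)\leqslant V_\ast(s')+ge_k-V_\ast(s)\leqslant\osc(A)+ge_k. \]
Thus $\osc(A)\geqslant(1-2g)e_n>0$. The cells selected at steps $1,\dots,n$ are not singletons, so they are distinct. By Eq.~(\ref{eq:bad}), one of them has oscillation at most $\eta_n$.

(b) Cut $\{1,\dots,N\}$ into consecutive intervals $O,A_1,A_0,D$ of lengths $N/2$,\allowbreak\ $N/8$,\allowbreak\ $N/8$,\allowbreak\ $N/4$. Each state has one outgoing edge:
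\begin{itemize}
\item states of $O\cup A_0$ have a self-loop with reward $0$;
\item states of $A_1$ have a self-loop with reward $1-\gamma$;
\item odd states of $D$ move to a state of $A_0$, with reward $\theta$;
\item even states of $D$ move to a state of $O$, with reward $0$.
\end{itemize}
Then $V_\ast$ equals $1$ on $A_1$, $\theta$ on the odd states of $D$, and $0$ elsewhere. Hence $\eta_4\leqslant\theta$.

Once $O$ is a cell, the residual vanishes on it, so $\P_3=\{O,A_1\cup A_0,D\}$. Consider any partition that contains $O$ and $A_1\cup A_0$. Its fixed point $U$ equals $0$ on $O$ and $1$ on $A_1\cup A_0$. Therefore $T^\rho U$ equals $g$ on $A_0$, $\theta+g$ on the odd states of $D$, and $0$ on the even ones.

The residual is thus at most $1-g$ outside $D$. It equals $\theta+g>1-g$ at the even states of every cell in $D$ that is not a singleton. The rule therefore makes all $N/4-1$ splits inside $D$ before it separates $A_1$ from $A_0$. Until then, $U_k\geqslant1$ on $A_0$, where $V_\ast=0$.

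\subsection{Proof of Prop.~\ref{prop:any}}
\label{app:any}

Let $M_0$ be the cycle with edges $s\to s+1$ of reward $0$ for $s<N$, and the edge $N\to1$ of reward $1$. For $1\leqslant b\leqslant N-\rho$, obtain $M_b$ by replacing $b\to b+1$ with a self-loop of reward $0$. Let $I_b=\{b,\dots,b+\rho\}$.

From any state, the $\rho$-step trajectories of $M_0$ and $M_b$ collect the same rewards. They either coincide or both end in $I_b$. So $T^\rho V$ is the same in both MDPs whenever $V$ is constant on $I_b$, the constant $-\infty$ included.

Run the algorithm on $M_0$. The choices $b=\rho,2\rho,\dots,(2q+1)\rho$ are all allowed, and their windows $I_b$ overlap only at endpoints. Each queried atom is nonconstant on at most two windows. Hence, for some $b$, all queried atoms are constant on $I_b$. The algorithm then returns the same $\P$ on $M_b$ as on $M_0$. The window $I_b$ lies in one cell of $\P$, so $U_\P$ is also the same.

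Since $U_\P$ dominates the value function of $M_0$, and $1-\gamma^N\leqslant N/\tau$,
\[ U_\P(1)\geqslant\frac{\gamma^{N-1}}{1-\gamma^N}\geqslant\frac1{1-\gamma^N}-1\geqslant\frac\tau N-1. \]
In $M_b$, we have $V_\ast(s)=0$ for $s\leqslant b$ and $V_\ast(s)=\gamma^{N-s}$ for $s>b$. Isolating $b$ takes $n-1$ splits, after which each cell lies in one of these two ranges. Thus $\eta_n\leqslant1-\gamma^N\leqslant N/\tau$.

\section{Proofs for loop pursuit}

\subsection{Proof of Prop.~\ref{prop:main}}
\label{app:main}

\paragraph{Step 1: every round $k\geqslant n$ has $v_k\geqslant V_\ast(C)-\tau\eta_n$.}
Let $\P_\ast$ attain $\eta_n$. The common refinement of $\Q_k$ and $\P_\ast$ is obtained by making all the splits of either partition. There are at most $(k-1)+(n-1)$ of them, so it has at most $2k-1$ cells.

Let $s_0$ maximize $V_\ast$ on $C$, and let $(s_t)$ be an optimal trajectory from $s_0$. Among $s_1,\dots,s_{2k}$, two states $s_i,s_j$ with $i<j$ lie in the same cell of the common refinement. They share a cell of $\Q_k$, and $|V_\ast(s_i)-V_\ast(s_j)|\leqslant\eta_n$.

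For $1\leqslant t\leqslant j$, let $A_t$ be the cell of $\P_k$ that contains $s_t$. This defines a looped walk of length at most $2k$, with
\[ R(A_t,A_{t+1})\geqslant\bar r(s_t,s_{t+1})=V_\ast(s_t)-\gamma V_\ast(s_{t+1}). \]
Inserting this bound in Eq.~(\ref{eq:value}), both sums telescope:
\begin{align*}
v_k&\geqslant V_\ast(s_0)-\gamma^iV_\ast(s_i)+\frac{\gamma^iV_\ast(s_i)-\gamma^jV_\ast(s_j)}{1-\gamma^{j-i}}\\
&=V_\ast(C)+\frac{\gamma^j\big(V_\ast(s_i)-V_\ast(s_j)\big)}{1-\gamma^{j-i}}\ \geqslant\ V_\ast(C)-\tau\eta_n.
\end{align*}
The case $n=1$ shows that $v_k$ is finite in every round.

\paragraph{Step 2: a round that selects no bad cell has $v_k\leqslant V_\ast(C)+\tau\eta_n$.}
Suppose that none of the selected cells $A_1,\dots,A_j,B$ is bad. For $0\leqslant t<j$, choose an edge $(y_t,x_{t+1})\in A_t\times A_{t+1}$ with reward $R(A_t,A_{t+1})$. For $t\geqslant j$, let edge number $t$ repeat edge number $t-(j-i)$. Then $v_k=\sum_{t\geqslant0}\gamma^t\bar r(y_t,x_{t+1})$.

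For every $t\geqslant1$, the states $x_t$ and $y_t$ lie in a common cell that is not bad. For $t<j$, this cell is $A_t$. For $t=j$ it is $B$, because $x_j\in A_j$ and $y_j=y_i\in A_i$. For $t>j$, the pair $(x_t,y_t)$ repeats an earlier one. The Bellman inequality $\bar r(y,x)\leqslant V_\ast(y)-\gamma V_\ast(x)$ now gives
\[ v_k\leqslant V_\ast(y_0)+\sum_{t\geqslant1}\gamma^t\big(V_\ast(y_t)-V_\ast(x_t)\big)\leqslant V_\ast(C)+\tau\eta_n. \]

\paragraph{Step 3: at most $2n-2$ rounds select a bad cell.}
A bad cell is not a singleton. Once selected in the fine partition, it leaves that partition for good, and the same holds for the coarse partition. It is therefore selected in at most two rounds, and Eq.~(\ref{eq:bad}) gives the count.

So Step~2 applies to at least one of the $2n-1$ rounds $n,\dots,3n-2$, while Step~1 applies to all of them. This proves the error bound.

\paragraph{Step 4: complexity.}
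We have $|\Q_k|\leqslant k$ and $|\P_k|\leqslant1+\sum_{m<k}2m\leqslant k^2$. Apart from $C$, the cells queried up to round $k$ are nodes of the binary tree with leaves $\P_k$. Including $C$, there are at most $2k^2\leqslant18n^2$ of them.

To find the best looped walk, set $\psi_1(A)=R(C,A)$ for $A\in\P_k$. For $B\in\Q_k$, set $\phi^B_0(A)=0$ if $A\subset B$ and $\phi^B_0(A)=-\infty$ otherwise. Then compute
\begin{align*}
\psi_{i+1}(A)&=\textstyle\max_{A'\in\P_k}\ \psi_i(A')+\gamma^iR(A',A),\\
\phi^B_{\ell+1}(A)&=\textstyle\max_{A'\in\P_k}\ R(A,A')+\gamma\phi^B_\ell(A').
\end{align*}
The value $v_k$ is the maximum of $\psi_i(A)+\gamma^i\phi^B_\ell(A)/(1-\gamma^\ell)$ over $A\subset B$ and $i,\ell\geqslant1$ with $i+\ell\leqslant2k$. A maximizing walk is recovered by backtracking. A round costs $O(k|\Q_k||\P_k|^2)=O(k^6)$ operations, for a total of $O(n^7)$.

\subsection{Proof of Prop.~\ref{prop:whole}}
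\label{app:whole}

By Prop.~\ref{prop:main}, we have $\hat V_\F\geqslant V_\ast-\tau\eta_n$ everywhere, and $\hat V_\F\leqslant V_\ast+(\tau+1)\eta_n$ on each cell of $\F$ that is not bad. This proves (a) and the lower bound in (b).

A bad cell can be selected only once. So at some step $k\leqslant n$, the selected state $s$ lies in a cell that is not bad. Since $T^\rho\hat V_{\F_k}\geqslant V_\ast-\gamma\tau\eta_n$,
\[ \delta_k=\hat V_{\F_k}(s)-T^\rho\hat V_{\F_k}(s)\leqslant(\tau+1+\gamma\tau)\eta_n=2\tau\eta_n. \]
Hence $\max_\S(\hat V-T^\rho\hat V)\leqslant2\tau\eta_n$, and Eq.~(\ref{eq:res}) gives the upper bound.

\subsection{Proofs for Section~\ref{sec:ext}}
\label{app:ext}

\paragraph{Lookahead.}
In Step~1, take $\ell=j-i$ and let $B$ be the cell of $\Q_k$ that contains $s_i$ and $s_j$. The two brackets in Eq.~(\ref{eq:look}) dominate the discounted rewards of the optimal trajectory from $s_0$ to $s_i$ and from $s_i$ to $s_j$. The same lower bound follows.

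In Step~2, take paths that attain the two brackets, and repeat the second one forever. Then, for each $t\geqslant1$, either $x_t=y_t$ or both states lie in $B$. The same upper bound follows unless $B$ is bad, which happens in at most $n-1$ rounds.

\paragraph{Free split directions.}
A grid is a product of $d$ dyadic partitions. To split one of its boxes, we split each side of the box in the corresponding factor. As before, each factor of $\P_k$ refines that of $\Q_k$.

Fix an optimal partition $\P_\ast$. \emph{Mark} every pair (axis, interval) that is halved in its construction. At most $n-1$ pairs are marked, and ancestors of marked intervals are marked. A dyadic box with no marked side lies in one cell of $\P_\ast$. Indeed, if it lies in a box that is halved along some axis, its side on that axis is a strict dyadic subinterval of the halved side, so it lies in one of the two halves.

For $k\geqslant n$, refine $\Q_k$ by halving all marked intervals. The resulting grid has at most $(2k-1)^d$ boxes, none with a marked side. So Step~1 holds with walks of length $(2k)^d$. Step~2 holds whenever no selected box has a marked side. Each marked interval is halved at most once in each of the two grids, which gives Step~3. Finally, each factor of $\P_k$ has at most $1+(k-1)(2k)^d\leqslant(2k)^{d+1}$ intervals.

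\section{Proof of Prop.~\ref{prop:lower}}
\label{app:lower}

(a) Let $m=n/2$, and cut $\{1,\dots,m2^m\}$ into consecutive blocks $D_1,\dots,D_m$ of size $2^m$. Choose $x_t\in D_t$ for $2\leqslant t\leqslant m$. In the MDP $M(x)$, every state of $D_t$ with $t<m$ has a single edge, which leads to $x_{t+1}$ with reward $0$. Every state of $D_m$ has only a self-loop, with reward $0$. Thus $V_\ast=0$.

For $2\leqslant t<m$, obtain $M_t(x)$ by giving the reward $-1$ to the edge that leaves $x_t$. Then $V_\ast(1)=-\gamma^{t-1}\neq0$, and $V_\ast$ is constant on each block except at $x_t$. Separating the blocks and isolating $x_t$ takes $2m-1$ splits, so $\eta_n=0$.

In $M(x)$, the number $R(A,B)$ depends on $x$ only through the set of indices $t$ with $x_t\in B$. It has the same value in $M_t(x)$ unless $A=\{x_t\}$, because every other cell that contains $x_t$ contains a second state of $D_t$.

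An adversary keeps a set $X_t$ of candidates for $x_t$, initially $D_t$. When a cell $A\subsetneq D_t$ first occurs in a query, in either position, it replaces $X_t$ by a largest set among $X_t\cap A$ and $X_t\setminus A$. It answers according to $M(x)$, and the answer is the same for all remaining choices of $x$.

Suppose that the algorithm stops with $|X_t|\geqslant2$ for some $2\leqslant t<m$. Then no singleton contained in $X_t$ has been queried. For any remaining $x$, both $M(x)$ and $M_t(x)$ agree with all the answers, and the algorithm is wrong on one of them. So each of these $m-2$ sets must be reduced to a single point. This requires at least $m$ cells strictly inside each block, hence $m(m-2)=n(n-4)/4$ cells in total.

(b) Let $N=2^{n-1}$. Every state in the first half has an edge with reward $0$ to every state in the second half. The second half consists of $N/4$ cells of the form $\{u,v\}$, with edges $u\to v$ of reward $1$ and $v\to u$ of reward $-1$. Then $V_\ast(u)=\eta/2$, $V_\ast(v)=-\eta/2$ and $V_\ast(1)=\gamma\eta/2$. In particular, $\eta_n\leqslant\eta$.

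Run the algorithm on this MDP. It makes fewer than $N/4$ queries, so for some pair it queries neither $\{u\}$ nor $\{v\}$. In that pair, replace $u\to v$ by a self-loop with reward $1$. Every other cell contains both or neither of $u$ and $v$, so no answer changes.

In the new MDP, $V_\ast(1)=\gamma\tau$. The $n-1$ splits that isolate $u$ also isolate $v$ and separate the two halves, so $\eta_n\leqslant\eta$ still holds. The two values of state $1$ differ by
\[ \gamma\Big(\frac1{1-\gamma}-\frac1{1+\gamma}\Big)=\gamma^2\tau\eta. \]
The algorithm returns the same number in both cases, so one of its errors is at least $\gamma^2\tau\eta/2$.

\end{document}
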